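# Sharp limits on improving the inverse-variance weighted average of local least squares estimators in unbalanced distributed Gaussian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the inverse-variance weighted average of local least squares estimators can be improved when Gaussian regression data are split unevenly over $K$ machines whose noise variances may differ. We consider all rules that combine the local estimates of one coefficient and their estimated variances. The residual degrees of freedom $m_k$, with sum $M$ and minimum $m_\dagger$, are at least 16, and the $k$-th design carries information comparable to $m_k$.

Over any fixed nontrivial range of variance ratios, the largest guaranteed reduction in mean squared error, relative to the oracle variance, is of exact order $M^{-1}\sum_k m_k^{-1}$. Much more can be gained if the variances happen to be equal. Let $\rho^*$ be the smallest fraction of the excess risk that then remains, among rules that are never worse than the weighted average. If $I=m_\dagger\log(1+K/m_\dagger)$ exceeds a large constant times $\log M$, then $\log(1/\rho^*)$ is of exact order $I$. When the information is asymptotically proportional to $m_k$, two sharper results hold. If $\log M\ll K\ll m_\dagger$, then $\rho^*=(2/e)^{K/2+o(K)}$. If $K$ is fixed and $m_\dagger\to\infty$, then $\rho^*\to1$ exactly when $K\le3$.

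**Keywords:** Unbalanced distributed setting; Inverse-variance weights; Common mean; Constrained risk; Lower bounds; Stein effect

## 1 Introduction

When a multivariate regression is fitted separately on several machines, the local estimates of each coefficient have to be merged. For machines of unequal sizes, Nezakati and Pircalabelu (2023a,b) maximize a pseudo log-likelihood and obtain the "optimally weighted average", whose weights are the inverses of the estimated local variances. Their second paper treats multivariate regression with a common noise covariance. It shows that this average and the average weighted by sample size have the same asymptotic variance.

The first-order equivalence hides a trade-off. Estimated weights protect against differences in noise level between sources. When there are no such differences, they cost the equivalent of about $2(K-1)$ observations. We ask how much of this cost can be recovered without giving up any of the protection.

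For normal means, the weighted average is the estimator of Graybill and Deal (1959), and its variance was approximated by Meier (1953). Neyman and Scott (1948) studied the common mean of many small samples. Norwood and Hinkelmann (1977) and Kubokawa (1987) compared combined estimators with a single sample mean. Pal and Lim (1997) established a second-order admissibility property. Sinha and Mouqadem (1982) and Duanmu et al. (2022) proved admissibility within restricted classes for two samples. Rukhin (2014) found a Stein effect in a related random effects model. In distributed estimation, Dobriban and Sheng (2021) computed the efficiency of weighted least squares averages, and Guerre and Wang (2026) gave conditions for first-order optimality with many estimated weights. These works do not determine how large an improvement on the weighted average can be.

We give three answers, each with a construction and a lower bound, and each allowing unbalanced splits.

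1. Over a fixed range of variance ratios, the best guaranteed gain is of order $M^{-1}\sum_k m_k^{-1}$. For large machines this is a vanishing part of the cost.
2. At equal variances, and with $I\ge C\log M$, all but a fraction $e^{-\Theta(I)}$ of the cost can be recovered with no loss elsewhere. We find the exact exponent when $\log M\ll K\ll m_\dagger$ and the designs are asymptotically proportional.
3. With a fixed number of large machines and such designs, a nonvanishing part of the cost can be recovered in this way exactly when $K\ge4$.

The results concern the aggregation step when every machine has more observations than covariates. They do not cover locally high-dimensional fits or the precision matrix.

Several ideas are borrowed. Minimizing risk at a point under a global constraint goes back to Hodges and Lehmann (1952) and Bickel (1983), and our change of measure is in the spirit of Brown and Low (1996). We also use gamma integration by parts (Berger, 1980), the integration over a prior behind the van Trees inequality (Gill and Levit, 1995), and the shrinkage of James and Stein (1961).

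Section 2 sets up the problem. Sections 3, 4 and 5 present the three results, and Section 6 discusses their scope. Proofs and technical lemmas are collected in the appendices.

## 2 Notation and preliminaries

Machine $k=1,\dots,K$ holds $\mathbf Y_k=\mathbf X_k\mathbf\Gamma+\mathbf E_k$. The design $\mathbf X_k$ is a fixed $n_k\times q$ matrix of rank $q$. All noise rows are independent, and those of $\mathbf E_k$ are $\mathcal N_p(\mathbf 0,\mathbf\Sigma_k)$. The target is one coefficient, say $\Delta=\mathbf\Gamma_{11}$.

If the exact inverse of $\mathbf X_k^\top\mathbf X_k/n_k$ is used for debiasing, the debiased Lasso equals the least squares estimator $\hat\Delta_k$. We estimate its variance from the least squares residuals with divisor $m_k=n_k-q$, whereas Nezakati and Pircalabelu (2023b) use Lasso residuals and divisor $n_k$. The machines therefore report independent variables

$$\hat\Delta_k\sim\mathcal N(\Delta,\tau_k),\qquad v_k=\tau_kU_k,\qquad m_kU_k\sim\chi^2_{m_k}.\tag{1}$$

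Here $\tau_k=\sigma_k^2/\kappa_k$, where $\sigma_k^2=[\mathbf\Sigma_k]_{11}$ is unknown and $\kappa_k=1/[(\mathbf X_k^\top\mathbf X_k)^{-1}]_{11}$ is known. We may multiply all $\kappa_k$ and $\sigma_k^2$ by a common constant. The following assumptions hold throughout.

**(D1)** $K\ge2$ and $m_\dagger:=\min_km_k\ge16$.

**(D2)** After this rescaling, $1/L\le l_k:=\kappa_k/m_k\le1$ for all $k$.

For i.i.d. Gaussian covariates, the $\kappa_k$ are a common multiple of independent $\chi^2_{m_k+1}$ variables. Then (D2) holds with $L\to1$ in probability if $\log K=o(m_\dagger)$, and our results apply conditionally on the designs.

Set

$$M=\sum_km_k,\quad N=\sum_k\kappa_k,\quad F=\sum_kl_k,\quad a_k=\frac1{\tau_k},\quad A=\sum_ka_k,\quad R=\sum_k\frac1{v_k}.$$

The estimated, design and oracle weights are

$$w_k=\frac1{Rv_k},\qquad\pi_k=\frac{\kappa_k}N,\qquad\theta_k=\frac{a_k}A.$$

The corresponding averages of the $\hat\Delta_k$ are denoted by $\tilde\Delta_{\rm ow}$, $\tilde\Delta_\pi$ and $\tilde\Delta_\theta$. The first is the optimally weighted average. The second is the sample size weighted average if the matrices $\mathbf X_k^\top\mathbf X_k/n_k$ agree. The third is infeasible and has variance $1/A$.

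A *rule* is any measurable function of $(\hat\Delta_k,v_k)_{k\le K}$. Its excess risk is

$$\mathcal E(\tilde\Delta)=A\,\mathbb E(\tilde\Delta-\Delta)^2-1.$$

A rule is *safe* if $\mathcal E(\tilde\Delta)\le\mathcal E(\tilde\Delta_{\rm ow})$ for every $\Delta\in\mathbb R$ and every $\tau\in(0,\infty)^K$. It is *equivariant* if adding a constant to all $\hat\Delta_k$ adds that constant to the rule.

The oracle $\tilde\Delta_\theta$ is independent of $v$ and the differences $\hat\Delta_j-\hat\Delta_k$. Equivariant rules therefore satisfy

$$\mathcal E(\tilde\Delta)=A\,\mathbb E(\tilde\Delta-\tilde\Delta_\theta)^2.\tag{2}$$

In particular, $\mathcal E(\tilde\Delta_{\rm ow})=\mathbb E\ell$ and $\mathcal E(\tilde\Delta_\pi)=H$, where

$$\ell=\sum_k\frac{(w_k-\theta_k)^2}{\theta_k},\qquad H=\sum_k\frac{(\pi_k-\theta_k)^2}{\theta_k}=\Big(\sum_k\pi_k\sigma_k^2\Big)\Big(\sum_k\pi_k\sigma_k^{-2}\Big)-1.\tag{3}$$

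Let $\mathcal E_0$ be the value of $\mathcal E(\tilde\Delta_{\rm ow})$ when $\sigma_1=\dots=\sigma_K$. By Lemma 2 in Appendix B, $\mathcal E_0\asymp K/M$ for large $m_\dagger$, and $\mathcal E_0\sim2(K-1)/M$ if $m_\dagger\to\infty$ and $L\to1$. The part of this cost that safe rules cannot avoid is

$$\rho^*=\inf_{\tilde\Delta\text{ safe}}\ \sup_{\Delta,\ \sigma_1=\dots=\sigma_K}\frac{\mathcal E(\tilde\Delta)}{\mathcal E_0}.$$

We write $\eta_k=\log\sigma_k^2$, $\bar\eta=\sum_k\pi_k\eta_k$ and $\lambda=\max_k|\eta_k-\bar\eta|$. The $L^r$ norm of a random variable is $\|\cdot\|_r$, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may depend on an upper bound for $L$ and on parameters declared fixed, but on nothing else.

## 3 Guaranteed improvement over a range of noise levels

The differences $\hat\Delta_j-\hat\Delta_k$ carry information on the variances that the weights $w_k$ ignore. We extract it with a cubic correction for each pair $j<k$. Writing $\partial_j=\partial/\partial v_j$, define operators on functions of $v$ by

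$$\mathcal A_jf=(1-\epsilon_j)f/v_j+\epsilon_j\partial_jf,\qquad\epsilon_j=2/m_j,$$

$$\mathcal S=\mathcal A_j+\mathcal A_k,\qquad\mathcal B=\epsilon_k\mathcal A_j-\epsilon_j\mathcal A_k,\qquad\mathcal L=\epsilon_jv_j\partial_j-\epsilon_kv_k\partial_k.$$

Consider the rational functions

$$J_0=\frac1{(v_j+v_k)^2R^3},\qquad J_1=\frac{\min(m_j,m_k)}{\max(m_j,m_k)}\,\mathcal SJ_0,\qquad J_2=\mathcal LJ_1+\mathcal BJ_0.$$

With $D_{jk}=\hat\Delta_j-\hat\Delta_k$, put

$$h_{jk}=Rv_jv_k\Big\{\tfrac13D_{jk}^3\,\mathcal A_j\mathcal A_kJ_2-D_{jk}(\mathcal SJ_2+\mathcal BJ_1)\Big\},\qquad h=\sum_{j<k}h_{jk}.$$

The effect of $h$ is measured by

$$G=\sum_{j<k}\theta_j\theta_ke_{jk}^2,\qquad e_{jk}=\frac{\epsilon_j\tau_j+\epsilon_k\tau_k}{\tau_j+\tau_k}.$$

**Lemma 1.** There are universal constants $c_0,C_0>0$ such that, for every $\tau$,

$$A\,\mathbb E[h(\tilde\Delta_{\rm ow}-\Delta)]\le-c_0G,\qquad A\,\mathbb Eh^2\le C_0G.\tag{4}$$

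If $r\ge1$ and $m_\dagger\ge16r$, then $\|A\,\mathbb E(h^2\mid v)\|_r\le C_r$. Moreover,

$$G\ge\frac{c\,e^{-8\lambda}}M\sum_k\frac1{m_k},\qquad G\ge\frac c{M^4(1+H)}.\tag{5}$$

Appendix A.1 contains the proof. Let $\gamma_0=c_0/C_0$ and $\tilde\Delta_{\rm cor}=\tilde\Delta_{\rm ow}+\gamma_0h$. By (4),

$$\mathcal E(\tilde\Delta_{\rm cor})\le\mathcal E(\tilde\Delta_{\rm ow})-\gamma_0c_0G.\tag{6}$$

Thus $\tilde\Delta_{\rm cor}$ is safe. Our concern is the size of its gain, which turns out to be of the best possible order for every $K$ and every split.

**Theorem 1.** *Assume (D1)–(D2) and fix $\Lambda>1$. Let $\mathcal P_\Lambda$ be the set of $(\Delta,\tau)$ with $\max_k\sigma_k^2\le\Lambda\min_k\sigma_k^2$. Then*

$$\frac cM\sum_k\frac1{m_k}\le\sup_{\tilde\Delta}\inf_{\mathcal P_\Lambda}\big\{\mathcal E(\tilde\Delta_{\rm ow})-\mathcal E(\tilde\Delta)\big\}\le\frac CM\sum_k\frac1{m_k},$$

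*where $c,C$ depend only on $L$ and $\Lambda$. The supremum is over all rules, and the safe rule $\tilde\Delta_{\rm cor}$ achieves the left-hand bound.*

Appendix A.2 contains the proof.

**Remark 1.** For large $m_\dagger$, Lemma 2 gives $\mathcal E(\tilde\Delta_{\rm ow})\asymp K/M$ on $\mathcal P_\Lambda$. The fraction that can be removed throughout $\mathcal P_\Lambda$ is therefore of the order of the reciprocal harmonic mean of the $m_k$.

## 4 Improvement at equal noise levels with a growing number of machines

Theorem 1 leaves room for a larger gain at equal variances. Let $u_k=\kappa_kv_k$ be the local estimate of $\sigma_k^2$, and consider a variant of the homogeneity statistic of Bartlett (1937):

$$T=\frac N2\Big\{\Big(\sum_k\pi_ku_k^2\sum_k\pi_ku_k^{-2}\Big)^{1/2}-1\Big\}.$$

For $\alpha\in(0,1]$, define

$$\tilde\Delta^{(\alpha)}=\begin{cases}\tilde\Delta_\pi,&T\le(4-\alpha)F,\\ \tilde\Delta_{\rm ow}+\alpha\gamma_0h/8,&T>(4-\alpha)F.\end{cases}$$

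A preliminary test usually increases the risk somewhere. Here the correction $h$ pays for the errors of the test at every value of $\tau$.

**Theorem 2.** *Assume (D1)–(D2), fix $\alpha\in(0,1]$, and let $I=m_\dagger\log(1+K/m_\dagger)$. There are constants $c,C$, depending only on $L$ and $\alpha$, for which the following statements hold.*

*a) If $I\ge C\log M$, then $\tilde\Delta^{(\alpha)}$ is safe, and its excess risk at equal variances is at most $e^{-cI}\mathcal E_0$.*

*b) Under the same condition, $e^{-CI}\le\rho^*\le e^{-cI}$.*

*c) Along any sequence with $L\to1$, $\log M=o(K)$ and $K=o(m_\dagger)$,*

$$\rho^*=(2/e)^{K/2+o(K)}.$$

Appendix A.3 contains the proof.

**Remark 2.** The gain can be of first order. Suppose that all designs are equal, that $m_k=m$ is a sufficiently large constant, and that $K\to\infty$. Then $\mathcal E_0\to\mathbb EU_1^{-2}/(\mathbb EU_1^{-1})^2-1=2/(m-4)$, so the optimally weighted average is inefficient. In contrast, $\tilde\Delta^{(\alpha)}$ asymptotically attains the oracle variance at equal noise levels, and it is never worse.

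**Remark 3.** In part b), the split enters the rate only through $K$ and the smallest machine. In part c), the rate is that of $\mathbb P(\chi_K^2>2K)$. The factor 2 corresponds to the largest shrinkage constant in the minimax family of Baranchik (1970).

## 5 Improvement at equal noise levels with a fixed number of machines

Near equal variances, choosing the weights is asymptotically the problem of estimating a $(K-1)$-dimensional normal mean. This problem is isotropic however unbalanced the split is, because a smaller machine has both a smaller weight and a less accurate variance estimate.

**Theorem 3.** *Assume (D1)–(D2). Let $K$ be fixed, $m_\dagger\to\infty$ and $L\to1$, with no restriction on the ratios $m_j/m_k$.*

*a) If $K\le3$, then $\rho^*\to1$.*

*b) If $K\ge4$, then $\limsup\rho^*\le2/(K-1)$.*

Appendix A.4 contains the proof. Safety in part b) is still the exact finite-sample requirement, at all variances.

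## 6 Discussion

In the setting studied here, the optimally weighted average of large machines is nearly unimprovable over a whole range of noise levels. At equal noise levels the situation depends on the number of machines. Two or three large machines allow essentially no safe improvement. Under the condition of Theorem 2, the protection offered by estimated weights is almost free.

The lower bounds concern rules that use only the messages (1), as the optimally weighted average does. Rules that use other coefficients are not covered. We have not evaluated $\gamma_0$ or the other constants numerically, so we make no claim about performance at particular sample sizes. Extensions to $q\ge n_k$ and to precision matrix entries remain open, since the local estimates are then neither exactly Gaussian nor independent of their weights.

## A Proofs of the main results

Write $Z_k=\hat\Delta_k-\Delta$, $\xi_k=\log U_k$ and $\bar U=A/R$. Then

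$$w_k=\theta_k\bar U/U_k,\qquad\bar U=\Big(\sum_k\theta_kU_k^{-1}\Big)^{-1}\le\sum_k\theta_kU_k.$$

We use standard gamma moments. For fixed $r\ge1$, $\|U_k-1\|_r\le C_rm_k^{-1/2}$, and the same holds for $U_k^{-1}-1$ if $m_k\ge2r+1$. Hence $\|\bar U\|_r\le C_r$. From $\bar U-1=\bar U\sum_k\theta_k(1-U_k^{-1})$ we also get $\|\bar U-1\|_r\le C_rm_\dagger^{-1/2}$ if $m_\dagger\ge2r+2$. Finally, Chernoff's bound gives, for $t>0$,

$$\mathbb P(|\xi_k|>t)\le2\exp\{-m_k(e^{-t}-1+t)/2\}.\tag{7}$$

### A.1 Proof of Lemma 1

Consider the pair $(1,2)$. Put $y_i=1/v_i$, $y=y_1+y_2$, $\epsilon=\min(\epsilon_1,\epsilon_2)$ and $\hat e_{12}=(\epsilon_2y_1+\epsilon_1y_2)/y\ge\epsilon$. Let

$$f_0=-\mathcal SJ_2-\mathcal BJ_1,\qquad f_1=\mathcal A_1\mathcal A_2J_2.$$

*Pointwise bounds.* Say that $f$ has size $\phi$ if $|(v_1\partial_1)^i(v_2\partial_2)^jf|\le C_{ij}\phi$ for all $i,j\ge0$, with universal constants. Such derivatives of $J_0$ equal $J_0$ times a polynomial in $w_1$, $w_2$ and $v_1/(v_1+v_2)$. So $J_0$ has size $J_0$.

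The operator $\mathcal A_i$ multiplies size by $y_i$, and $\mathcal L$ multiplies it by $\max(\epsilon_1,\epsilon_2)$. Consequently $J_2$, $f_0$ and $f_1$ have sizes $\hat e_{12}yJ_0$, $\hat e_{12}y^2J_0$ and $\hat e_{12}y_1y_2yJ_0$. Since $Rv_1v_2y^2J_0=w_1w_2$,

$$\Big|\frac{\partial h_{12}}{\partial D_{12}}\Big|\le Cw_1w_2\hat e_{12}\Big(1+\frac{D_{12}^2}{v_1+v_2}\Big).\tag{8}$$

*The linear term.* Integration by parts against the gamma density gives

$$\mathbb E\mathcal A_if=a_i\mathbb Ef,\qquad\mathbb E\mathcal Lf=\mathbb E[(a_1v_1-a_2v_2)f].$$

For the functions used here the boundary terms vanish. Indeed, they grow polynomially at infinity and no faster than $y^4$ near zero, while $m_i\ge16$.

Conditionally on $v$, the covariance of $D_{12}$ and $\tilde\Delta_{\rm ow}$ is $w_1\tau_1-w_2\tau_2$. Gaussian integration by parts therefore yields

$$\begin{aligned}\mathbb E[h_{12}(\tilde\Delta_{\rm ow}-\Delta)]&=\mathbb E[(v_2\tau_1-v_1\tau_2)\{f_0+(\tau_1+\tau_2)f_1\}]\\&=-\tau_1\tau_2\,\mathbb E[\mathcal Lf_0+(\tau_1+\tau_2)\mathcal Lf_1].\end{aligned}$$

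We have $\mathcal L\mathcal A_1=\mathcal A_1(\mathcal L-\epsilon_1)$ and $\mathcal L\mathcal A_2=\mathcal A_2(\mathcal L+\epsilon_2)$. With $b=\epsilon_2a_1-\epsilon_1a_2$, these relations and $(\tau_1+\tau_2)a_1a_2=a_1+a_2$ give

$$\begin{aligned}\mathbb E[(\tau_1+\tau_2)\mathcal L\mathcal A_1\mathcal A_2J_2-\mathcal L\mathcal SJ_2]&=b\,\mathbb EJ_2,\\ \mathbb E[\mathcal L\mathcal BJ_1]&=b\,\mathbb E\mathcal LJ_1-\epsilon_1\epsilon_2(a_1+a_2)\mathbb EJ_1.\end{aligned}$$

Subtracting and using the definitions of $J_1$ and $J_2$, we obtain the identity

$$\mathbb E[h_{12}(\tilde\Delta_{\rm ow}-\Delta)]=-\tau_1\tau_2\{b^2+\epsilon^2(a_1+a_2)^2\}\,\mathbb EJ_0.\tag{9}$$

Now $(a_1+a_2)e_{12}=\epsilon_2a_1+\epsilon_1a_2\le|b|+2\epsilon(a_1+a_2)$. Also $\mathbb ER\le8A/7$, so Jensen's inequality gives $\mathbb EJ_0\ge(\tau_1+\tau_2)^{-2}(8A/7)^{-3}$. Thus (9) is at most $-c\,\theta_1\theta_2e_{12}^2/A$. Summing over pairs proves the first part of (4).

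*The quadratic term.* Since $h$ is odd in $Z$, it has conditional mean zero. The Gaussian Poincaré inequality, (8), and Cauchy–Schwarz with weights $w_k$ give

$$\mathbb E(h^2\mid v)\le C\sum_{j\ne k}\tau_jw_j^2w_k\hat e_{jk}^2\Big\{1+\Big(\frac{\tau_j+\tau_k}{v_j+v_k}\Big)^2\Big\}.$$

As $\hat e_{jk}\le e_{jk}\max(U_j,U_k)/\min(U_j,U_k)$, it follows that

$$A\,\mathbb E(h^2\mid v)\le C\sum_{j\ne k}\theta_j\theta_ke_{jk}^2\,\bar U^3(U_j+U_k)^2(1+U_j^{-1}+U_k^{-1})^7.$$

If $m_\dagger\ge16r$, negative moments of order $15r/2$ are bounded. By Hölder's inequality, the right-hand side then has $L^r$ norm at most $C_rG\le C_r$. This proves both moment claims.

*The bounds on $G$.* We have $\theta_k\ge e^{-2\lambda}m_k/(LM)$. If $m_k\le m_j$, then $\tau_j\le Le^{2\lambda}\tau_k$, so $e_{jk}\ge\max(\epsilon_j,\epsilon_k)/(2Le^{2\lambda})$. Therefore

$$G\ge\frac{c\,e^{-8\lambda}}M\sum_k\frac{1-m_k/M}{m_k}.$$

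All machines except a largest one have $m_k\le M/2$, and they contribute at least half of $\sum_km_k^{-1}$. This gives the first bound in (5). The second follows from $e_{jk}\ge2/M$, $\sum_{j<k}\theta_j\theta_k\ge\min_k\theta_k/2$ and $\theta_k\ge\pi_k^2/(1+H)$. ∎

### A.2 Proof of Theorem 1

The left-hand bound follows from (5) and (6).

For the right-hand bound, suppose that a rule gains at least $s>0$ throughout $\mathcal P_\Lambda$. By Lemma 3 we may assume that it is equivariant. Write it as $\tilde\Delta_{\rm ow}+g$ and take $\Delta=0$.

Draw the $\eta_k$ independently from the density $\nu(x)\propto\sin^2(\pi x/\log\Lambda)$ on $[0,\log\Lambda]$, which has finite Fisher information. Let $\bar{\mathbb E}$ denote the joint expectation. Then $\bar{\mathbb E}g^2<\infty$ and $cM\le A\le M$, so

$$s/M\le-2\bar{\mathbb E}[g\tilde\Delta_{\rm ow}]-\bar{\mathbb E}g^2.\tag{10}$$

Given $\tau$, the centred variable $\sum_ka_kZ_k$ is independent of $(g,R)$. Since $a_k/R=w_kU_k$,

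$$\bar{\mathbb E}[g\tilde\Delta_{\rm ow}]=\bar{\mathbb E}\Big[g\sum_kw_kZ_k(1-U_k)\Big].$$

Twice the derivative of the joint log-density with respect to $\eta_k$ is

$$m_k(U_k-1)+a_kZ_k^2-1+2(\nu'/\nu)(\eta_k).$$

This has mean zero given the data, because $\nu$ vanishes at the endpoints. As $gw_kZ_k$ is a function of the data, $\bar{\mathbb E}[g\tilde\Delta_{\rm ow}]=\bar{\mathbb E}[g\,\Xi]$, where

$$\Xi=\sum_k\frac{w_kZ_k}{m_k}\{a_kZ_k^2-1+2(\nu'/\nu)(\eta_k)\}.$$

By (10), $s/M\le\bar{\mathbb E}\,\Xi^2$. Given $(v,\tau)$, the summands of $\Xi$ are independent and centred. Moreover, $\tau_k\mathbb Ew_k^2\le C\tau_k\theta_k^2\le Cm_k/M^2$. Hence $\bar{\mathbb E}\,\Xi^2\le CM^{-2}\sum_km_k^{-1}$. ∎

### A.3 Proof of Theorem 2

Since $I\le\min(K,m_\dagger\log M)$, the condition $I\ge C\log M$ lets us take both $K$ and $m_\dagger$ larger than any given constant.

**a)** Put $\beta=\alpha/8$, $\gamma=\beta\gamma_0$, $\mathcal T=\{T\le(4-\alpha)F\}$ and $O=\tilde\Delta_{\rm ow}-\tilde\Delta_\theta$. Since $\mathcal T$ depends only on $v$, (2) gives

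$$\mathcal E(\tilde\Delta^{(\alpha)})-\mathcal E(\tilde\Delta_{\rm ow})=\mathbb E[1_{\mathcal T}(H-\ell)]+A\,\mathbb E[1_{\mathcal T^c}(2\gamma hO+\gamma^2h^2)].$$

Write $1_{\mathcal T^c}=1-1_{\mathcal T}$ in the linear term, and use $-2\gamma hO\le\beta O^2+\gamma^2h^2/\beta$ on $\mathcal T$. Because $h$ is independent of $\tilde\Delta_\theta$, (4) bounds the difference by

$$\mathbb E[1_{\mathcal T}\{H-(1-\beta)\ell\}]-\gamma c_0G\le H\,\mathbb P\{\mathcal T,\ (1-\beta)\ell<H\}-\gamma c_0G.$$

By Lemma 5 and (5), this is at most $(CM^2e^{-cI}-cM^{-4})/(1+H)$. It is negative when $I/\log M$ is large enough, so the rule is safe.

At equal variances, $\theta=\pi$ and $T\le\sum_kl_kW_k$, where $W_k=m_k\sinh^2\xi_k$; see (17). Also $\ell\le\bar U^2\sum_k\theta_kU_k^{-2}$. For $m_\dagger\ge16r$, Hölder's inequality and Lemmas 1 and 2 give

$$\frac{\mathcal E(\tilde\Delta^{(\alpha)})}{\mathcal E_0}\le C_rM\,\mathbb P\Big\{\sum_kl_kW_k>(4-\alpha)F\Big\}^{1-1/r}.\tag{11}$$

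As $(4-\alpha)F\ge2F+K/L$, Lemma 4a) bounds the probability by $3Ke^{-cI}$. Taking $r=2$ proves a).

**b)** The upper bound follows from a). For the lower bound, Lemma 3 allows us to consider an equivariant safe rule $\tilde\Delta_\pi+g$. Let $\mathbb P_0$ be the law with $\Delta=0$ and all $\sigma_k=1$. The excess risk there is $N\mathbb E_0g^2$.

For each $\delta>0$ there is $c>0$ such that, whenever $H>0$,

$$\mathcal E(\tilde\Delta_{\rm ow})\le(1-\delta)H\quad\Longrightarrow\quad\mathbb P_\tau(Ag^2\ge c^2H)\ge c.\tag{12}$$

Indeed, by (2) the excess risk at $\tau$ is $H\,\mathbb E(g\sqrt{A/H}+Z)^2$ for a standard normal $Z$. If the conclusion fails, this is at least $H\{\mathbb E(|Z|-c)_+^2-\sqrt{3c}\}$. For small $c$, that contradicts safety.

Let machine 1 be a smallest machine. Take $\sigma_1^2=1/x$ and all other variances equal to one, where $x>1$ solves

$$x+1/x-2=32LK/m_\dagger.$$

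Then $x\le K$, $\pi_1\le L/K\le1/2$ and $N\le A\le CN$. Equation (3) and Lemma 2 give

$$H=\pi_1(1-\pi_1)(x+1/x-2)\ge\frac{16K}N,\qquad\mathcal E(\tilde\Delta_{\rm ow})\le\frac{4(x+K)}N\le\frac{8K}N.$$

By (12), the event $E=\{Ng^2\ge c'K/N\}$ has $\mathbb P_\tau(E)\ge c$. On the other hand,

$$\mathrm{KL}(\mathbb P_\tau\|\mathbb P_0)=\frac{m_\dagger+1}2(\log x+1/x-1)\le Cm_\dagger\log(x+1/x-1)\le CI.$$

Data processing gives $\mathbb P_\tau(E)\log\{1/\mathbb P_0(E)\}\le\mathrm{KL}(\mathbb P_\tau\|\mathbb P_0)+\log2$. Hence $\mathbb P_0(E)\ge e^{-CI}$. Since $\mathcal E_0\le CK/N$, part b) follows.

**c)** Here $I\sim K$ and $F\sim K$, so a) eventually applies for each fixed $\alpha$. Apply Lemma 4c) in (11) with any fixed $x\in(1,2-\alpha/2)$. Letting $r\to\infty$, $\alpha\to0$ and $x\to2$ gives

$$\limsup K^{-1}\log\rho^*\le-(1-\log2)/2.$$

For the converse, keep the notation of b) and fix $t>1$. Let $\nu$ be $\mathcal N(0,2t)$ conditioned on $[-B,B]$, and let $p_B$ be the probability of that interval. Take $B$ so large that $\operatorname{Var}(\nu)>2$. Set $\eta_k=x_k/\sqrt{m_k}$, with the $x_k$ independent with law $\nu$.

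Uniformly over this prior, $A/N\to1$ and $\theta_k/\pi_k\to1$. By Lemma 2, $N\mathcal E(\tilde\Delta_{\rm ow})\le(2+o(1))K$. Also,

$$NH=N\sum_{j,k}\pi_j\pi_k\{\cosh(\eta_j-\eta_k)-1\}\ge\sum_kl_kx_k^2-N\bar\eta^2=K\{\operatorname{Var}(\nu)+o_p(1)\},$$

because $N\bar\eta^2$ has bounded mean. By (12), $E=\{Ng^2\ge c'K/N\}$ has probability bounded away from zero under the mixture law $\bar{\mathbb P}$.

Under $\mathbb P_0$, the variables $Q_k=m_ku_k+\kappa_kZ_k^2$ are $\chi^2_{m_k+1}$. We have $d\bar{\mathbb P}/d\mathbb P_0=\prod_k\mathcal R_k$, where

$$\mathcal R_k=\int\exp\Big\{-\frac{(m_k+1)x}{2\sqrt{m_k}}-\frac{Q_k}2\big(e^{-x/\sqrt{m_k}}-1\big)\Big\}\,\nu(dx).$$

Put $Y_k=(Q_k-m_k-1)/\sqrt{m_k}$. Under $\mathbb P_0$, $Y_k$ converges in law to $Y\sim\mathcal N(0,2)$, and $\mathcal R_k$ converges in law to

$$\mathcal R(Y)=\int e^{xY/2-x^2/4}\,\nu(dx)\le p_B^{-1}(1+t)^{-1/2}\exp\Big\{\frac{tY^2}{4(1+t)}\Big\}.$$

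For large $m_\dagger$, $|\log\mathcal R_k|\le B|Y_k|+B^2$, and exponential moments of $Y_k$ of any fixed order are bounded. Under $\bar{\mathbb P}$, the independent variables $\log\mathcal R_k$ therefore have bounded variances. Their means converge, uniformly in $k$, to

$$\iota:=\mathbb E[\mathcal R\log\mathcal R]\le\tfrac12\{t-\log(1+t)\}-\log p_B.$$

Here we used $\mathbb E[\mathcal RY^2]=2+\operatorname{Var}(\nu)\le2+2t$.

By Chebyshev's inequality, $\prod_k\mathcal R_k\le e^{K\iota+o(K)}$ with $\bar{\mathbb P}$-probability tending to one. Hence $\mathbb P_0(E)\ge e^{-K\iota-o(K)}$, and the same bound holds for $\rho^*$. Let $B\to\infty$ and then $t\downarrow1$. ∎

### A.4 Proof of Theorem 3

Let $d=K-1$, and let $\Pi$ be the orthogonal projection onto the complement of the vector $(\sqrt{\pi_k})_k$.

**a)** Clearly $\rho^*\le1$. Take equivariant safe rules $\tilde\Delta_\pi+g$, set $\Delta=0$, and pass to a subsequence along which $\Pi$ converges. Define

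$$\Phi=-Ng/\sqrt2,\qquad V_k=\sqrt{\kappa_k}\,Z_k,\qquad Y_k=\sqrt{m_k/2}\,\log u_k.$$

For fixed $x\in\mathbb R^K$, consider $\eta_k=\sqrt{2/\kappa_k}\,x_k$. Its log-likelihood ratio with respect to $\mathbb P_0$ is $\langle x,Y\rangle-|x|^2/2+o_p(1)$. Since $1-\theta_k/\pi_k=\eta_k-\bar\eta+O(1/\kappa_k)$,

$$N(\tilde\Delta_\pi-\tilde\Delta_\theta)/\sqrt2=\langle\Pi x,V\rangle+o_p(1).$$

Also $A/N\to1$, and $N\mathcal E(\tilde\Delta_{\rm ow})/2\to d$ by Lemma 2.

Safety makes $(\Phi,V,Y)$ tight under $\mathbb P_0$. Pass to a weak limit, denoted by the same letters. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $x$ is the null limit tilted by $e^{\langle x,Y\rangle-|x|^2/2}$. Under it, $V\sim\mathcal N(0,\mathbf I)$ and $Y\sim\mathcal N(x,\mathbf I)$ are independent, and the law of $(\Phi,V)$ given $Y$ does not depend on $x$.

Put $\psi(Y)=\mathbb E[\Phi\,\Pi V\mid Y]$. Bessel's inequality, Fatou's lemma and safety give

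$$\mathbb E_x|\psi(Y)-\Pi x|^2\le\mathbb E_x(\Phi-\langle\Pi x,V\rangle)^2\le d.$$

For $x$ in the range of $\Pi$, the statistic $\Pi Y$ is sufficient. The usual estimator of a normal mean is admissible under quadratic loss in dimension $d\le2$ (Stein, 1956). So the left-hand side equals $d$ at $x=0$. By Fatou's lemma again, $\liminf N\mathbb E_0g^2/\mathcal E_0\ge1$. Every subsequence has such a further subsequence, which proves a).

**b)** Now $d\ge3$. Fix $\beta>0$, and then $s\in(0,1/2)$ so small that $(d-2)\beta^{-s}<2(d-2-2s)$. On the range of $\Pi$, let

$$f^0(y)=\frac{(d-2)\,y}{(\beta+|y|^2)^{1+s}}.$$

Direct differentiation gives

$$\operatorname{div}f^0\ge\frac{(d-2)(d-2-2s)}{(\beta+|y|^2)^{1+s}},\qquad|f^0|^2-2\operatorname{div}f^0<0.\tag{13}$$

Let $f(y)=f^0(y)\chi(|y|^2/m_\dagger)$, where $\chi$ is a fixed smooth cutoff equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. In this part, put

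$$Y=\Pi\big(\sqrt{\kappa_k/2}\,\log u_k\big)_k=x+\omega,\quad x_k=\sqrt{\kappa_k/2}\,(\eta_k-\bar\eta),\quad\omega=\Pi\big(\sqrt{\kappa_k/2}\,\xi_k\big)_k.$$

Let $\tilde\Delta_f$ be the average with weights $w_k+\sqrt{2\kappa_k}\,f_k(Y)/N$. These sum to one because $\sum_k\sqrt{\kappa_k}f_k=0$. The same identity and (2) give

$$D:=\frac N2\{\mathcal E(\tilde\Delta_f)-\mathcal E(\tilde\Delta_{\rm ow})\}=\mathbb E\sum_k\frac{\pi_k}{\theta_k}f_k(Y)^2-2\,\mathbb E\langle f(Y),\omega'\rangle,$$

where $\omega'=\bar U\,\Pi\big(\sqrt{\kappa_k/2}\,(1-U_k^{-1})\big)_k$.

Uniformly in $\tau$, fixed moments of $\omega$ and $\omega'$ are eventually bounded, and

$$\|\,|\omega'-\omega|\,\|_2+|\mathbb E\omega'|=O(m_\dagger^{-1/2}),\qquad\mathbb E[\omega'\omega^\top]=\Pi+o(1).$$

Moreover, $\pi_k/\theta_k\le e^{2\lambda}$, and eventually $\lambda\le2|x|/\sqrt{m_\dagger}$. We claim that, for large $m_\dagger$ and all $\tau$,

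$$D\le Cm_\dagger^{-1-s}e^{-8\lambda}.\tag{14}$$

First suppose $1\le|x|\le4\sqrt{m_\dagger}$, so that $\lambda\le8$. Derivatives of $f$ of order $i\le2$ are $O((1+|y|)^{-1-2s-i})$. Expand $f(x+\omega)$ to first order on $\{|\omega|\le|x|/2\}$, and use Markov's inequality on the complement. This yields

$$D\le-2\operatorname{div}f(x)+|x|^{-2-2s}\{C|x|^{-2s}+C|x|m_\dagger^{-1/2}+o(1)\}.$$

By (13), there are constants $r_0,c_1>0$ such that $D\le0$ for $r_0\le|x|\le c_1\sqrt{m_\dagger}$. For $c_1\sqrt{m_\dagger}\le|x|\le4\sqrt{m_\dagger}$, the same inequality gives (14).

For $|x|\le r_0$, the central limit theorem and Stein's identity give, uniformly,

$$D=\mathbb E\big[(|f^0|^2-2\operatorname{div}f^0)(x+V)\big]+o(1),\tag{15}$$

with $V$ standard normal on the range of $\Pi$. By (13), this is eventually negative.

Finally, if $|x|>4\sqrt{m_\dagger}$, then $f(Y)\ne0$ requires $|\omega|\ge|x|/2$. By (7), this has probability at most $Ce^{-c|x|\sqrt{m_\dagger}}$. Thus $D\le Ce^{2\lambda-c|x|\sqrt{m_\dagger}}$, which completes the proof of (14).

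By (5) and (6),

$$\frac N2\{\mathcal E(\tilde\Delta_{\rm cor})-\mathcal E(\tilde\Delta_{\rm ow})\}\le-c\,e^{-8\lambda}/m_\dagger.$$

Put $t=m_\dagger^{-s/2}$. Convexity of the loss and (14) show that $(1-t)\tilde\Delta_f+t\tilde\Delta_{\rm cor}$ is eventually safe. Evaluating (15) at $x=0$ gives

$$\limsup\rho^*\le1+d^{-1}\,\mathbb E\big[(|f^0|^2-2\operatorname{div}f^0)(V)\big].$$

Let $s\downarrow0$ and then $\beta\downarrow0$. By dominated convergence, the expectation tends to $-(d-2)^2\mathbb E|V|^{-2}=-(d-2)$. Hence $\limsup\rho^*\le2/d$. ∎

## B Technical lemmas

The first lemma is a uniform version of the approximation of Meier (1953).

**Lemma 2.** For every $\tau$,

$$\Big|\mathcal E(\tilde\Delta_{\rm ow})-\sum_k\theta_k(1-\theta_k)\epsilon_k\Big|\le Cm_\dagger^{-1/2}\sum_k\theta_k\epsilon_k.$$

*Proof.* We have $\ell=\bar U^2V$, where

$$V=\sum_k\theta_k(U_k^{-1}-1)^2-\Big\{\sum_k\theta_k(U_k^{-1}-1)\Big\}^2.$$

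Since $\mathbb EU_k^{-1}=1+O(\epsilon_k)$ and $\operatorname{Var}(U_k^{-1})=\epsilon_k+O(\epsilon_k^2)$,

$$\mathbb EV=\sum_k\theta_k(1-\theta_k)\epsilon_k+O\Big(\sum_k\theta_k\epsilon_k^2\Big).$$

Now use $\|V\|_2\le C\sum_k\theta_k\epsilon_k$ and $\|\bar U^2-1\|_2\le Cm_\dagger^{-1/2}$. ∎

The next lemma is the usual Hunt–Stein reduction.

**Lemma 3.** Suppose that $r(\tau)=\sup_\Delta\mathbb E_{\Delta,\tau}(\tilde\Delta-\Delta)^2$ is finite at some $\tau^0$. Then some equivariant rule has mean squared error at most $r(\tau)$ for every $\tau$.

*Proof.* Let $\phi_i(z,v)=(2i)^{-1}\int_{-i}^i\{\tilde\Delta(z+t\mathbf 1,v)-t\}\,dt$. Jensen's inequality gives $\mathbb E_{0,\tau}\phi_i^2\le r(\tau)$. Moreover, $\phi_i(z+s\mathbf 1,v)-s-\phi_i(z,v)$ has $L^2(\mathbb P_{0,\tau^0})$ norm at most $|s|\sqrt{r(\tau^0)}/i$.

By weak compactness and Mazur's lemma, convex combinations of the tails of $(\phi_i)$ converge almost everywhere to some $\phi$. All laws in (1) are equivalent, so Fatou's lemma gives $\mathbb E_{0,\tau}\phi^2\le r(\tau)$ for every $\tau$. For each $s$, $\phi(z+s\mathbf 1,v)=\phi(z,v)+s$ almost everywhere. By Fubini's theorem, $\phi$ has an equivariant version. ∎

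**Lemma 4.** Let $\zeta_k=\sqrt{m_k}\,\xi_k$ and $W_k=m_k\sinh^2\xi_k$. Fix $\delta>0$ and then a sufficiently large $B$. There are $c,C$ such that a) and b) hold whenever $m_\dagger\ge C$, for every deterministic $S\subseteq\{1,\dots,K\}$ and $x\in\mathbb R^K$.

a) With probability at least $1-3Ke^{-cI}$, $\sum_Sl_kW_k\le2\sum_Sl_k+\delta K$.

b) With probability at least $1-e^{-cK}$,

$$\sum_Sl_k\min\{(\zeta_k+x_k)^2,4B^2\}\ge\sum_Sl_k\{2+\min(x_k^2,B^2)\}-\delta K.$$

c) If $K\to\infty$, $K=o(m_\dagger)$ and $1<x<2$ is fixed, then

$$\mathbb P\Big(\sum_kW_k>2xK\Big)\le\exp\{-K(x-1-\log x)/2+o(K)\}.$$

*Proof.* As $m_k\to\infty$, $\zeta_k$ converges in law to $\mathcal N(0,2)$. Also $W_k=m_k(U_k-U_k^{-1})^2/4$ converges to $2\chi_1^2$, together with all fixed moments.

a) At $t=\operatorname{arsinh}\sqrt z$, the function $e^{-t}-1+t$ is asymptotic to $z/2$ as $z\to0$ and to $\frac12\log z$ as $z\to\infty$. Hence (7) and concavity give, for $0\le s\le K$,

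$$\mathbb P(W_k>s)\le2e^{-c_1m_\dagger\log(1+s/m_\dagger)}\le2e^{-c_1sI/K}.\tag{16}$$

Let $\tilde W_k=\min(W_k,K)$ and $u=c_2I/K\le c_2$, with $c_2\le c_1/4$. Then $\mathbb Ee^{2u\tilde W_k}\le3$. Taylor's formula and Cauchy–Schwarz give

$$\mathbb Ee^{ul_k\tilde W_k}\le\exp(ul_k\mathbb EW_k+Cu^2)\le\exp\{u(2l_k+\delta/2)\}$$

for small $c_2$ and large $m_\dagger$. Chernoff's bound for the truncated sum is therefore $e^{-c_2\delta I/2}$. By (16), truncation changes some term with probability at most $2Ke^{-c_1I}$.

b) For $\zeta\sim\mathcal N(0,2)$, $\mathbb E\min\{(\zeta+x)^2,4B^2\}$ is nondecreasing in $|x|$. For large $B$ and $|x|\le B$, it is at least $2+x^2-\delta/4$. These functions of $\zeta$ are uniformly bounded and Lipschitz. For large $m_\dagger$, replacing $\zeta$ by $\zeta_k$ thus changes their means by at most $\delta/4$. Apply Hoeffding's inequality.

c) For $s\le4K$, (7) gives $\mathbb P(W_k>s)\le2e^{-(1-o(1))s/4}$. For fixed $0<u<1/4$, dominated convergence gives $\mathbb Ee^{u\min(W_k,4K)}\to(1-4u)^{-1/2}$, uniformly in $k$. Truncation at $4K$ does not change the event in question. Apply Chernoff's bound with $4u=1-1/x$. ∎

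**Lemma 5.** Fix $\alpha\in(0,1]$ and let $\mathcal T=\{T\le(4-\alpha)F\}$. If $\min(K,m_\dagger)\ge C$, then for every $\tau$,

$$H(1+H)\,\mathbb P\{\mathcal T,\ (1-\alpha/8)\ell<H\}\le CM^2e^{-cI}.$$

*Proof.* Choose $\delta$ small in terms of $\alpha$ and $L$, then $B$ large, and then $K$ and $m_\dagger$ large. Recall that $K/L\le F\le K$, $F/N\le1/m_\dagger$ and $I\le K$. By Lemma 4a), the event $\mathcal W=\{\sum_kl_kW_k\le3K\}$ fails with probability at most $3Ke^{-cI}$.

For real $t$, define

$$T(t)=\sum_k\kappa_k\sinh^2(\eta_k+\xi_k-t),\quad b_k(t)=2\sqrt{m_k}\sinh\frac{\eta_k-t}2,\quad\Psi(t)=\sum_kl_kb_k(t)^2.$$

Expanding the hyperbolic functions gives

$$T=\min_tT(t),\qquad\min_t\Psi(t)=2N(\sqrt{1+H}-1).\tag{17}$$

If $\hat t$ minimizes $T(t)$, then $T(t)+N/2=(T+N/2)\cosh\{2(t-\hat t)\}$. Convexity of $|\sinh|$ gives

$$|b_k(t)|\le\sqrt{m_k}\,|\sinh(\eta_k+\xi_k-t)|+\sqrt{W_k},\tag{18}$$

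and hence

$$\sqrt{\Psi(t)}\le\sqrt{T(t)}+\Big(\sum_kl_kW_k\Big)^{1/2}.\tag{19}$$

*Case 1: $NH>(2-\alpha/2)F$.* By (17), $\Psi(t)\ge(2-3\alpha/4)F$ for every $t$.

On $\mathcal T\cap\mathcal W$, the point $t\in N^{-1/2}\mathbb Z$ nearest to $\hat t$ satisfies

$$T(t)\le(4-\alpha)F+1\le4K.\tag{20}$$

By (19) it also satisfies $\Psi(t)\le16K$. Since $\Psi(t)\ge N(t-\bar\eta)^2$, at most $8\sqrt K+1$ grid points have this last property, and they are deterministic.

Fix such a point, and let $S=\{k:|b_k|\le B\}$. Then $|S^c|\le16K/B^2\le\delta K$. Outside the exceptional event of Lemma 4a), $\sum_{S^c}l_kW_k\le3\delta K$. By (18) and Cauchy–Schwarz, the contribution of $S^c$ to $T(t)$ is at least

$$\sum_{S^c}l_k\big(b_k^2-2|b_k|\sqrt{W_k}\big)\ge\sum_{S^c}l_kb_k^2-14\sqrt\delta K.$$

For $k\in S$, put $x_k=\sqrt{m_k}(\eta_k-t)$. Then $b_k^2-\delta\le x_k^2\le B^2$. Since $\sinh^2z\ge z^2$, outside the exceptional event of Lemma 4b) the contribution of $S$ is at least $\sum_Sl_k(2+b_k^2)-2\delta K$. Adding the two contributions gives

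$$T(t)\ge2F+\Psi(t)-18\sqrt\delta K>(4-\alpha)F+1,$$

which excludes (20). A union bound over the grid points gives $\mathbb P(\mathcal T)\le CK^2e^{-cI}$. This suffices if $H\le3$.

If $H>3$, then $\Psi\ge N\sqrt H\ge9K\sqrt H$. On $\mathcal T$, (19) at $\hat t$ therefore gives $\sum_kW_k\ge K\sqrt H$. Markov's inequality with eighth moments yields $\mathbb P(\mathcal T)\le CH^{-4}$. The geometric mean of the two probability bounds proves the claim.

*Case 2: $NH\le(2-\alpha/2)F$.* Here $H\le1$. Let $S=\{k:\theta_k\ge(1-\delta)\pi_k\}$. Each index outside $S$ contributes at least $\delta^2m_\dagger/(LN)$ to $H$, so $|S^c|\le\delta K$.

We have $\ell=\sum_k\theta_k(e^{t-\xi_k}-1)^2$ at $t=\log\bar U$. For large $m$ and all real $z$, $m(e^z-1)^2\ge(1-\delta)\min(mz^2,4B^2)$. Thus

$$N\ell\ge(1-\delta)^2\sum_Sl_k\min\{(\zeta_k-\sqrt{m_k}\,t)^2,4B^2\}.$$

On $\mathcal W$, $|t|\le\max_k|\xi_k|\le M$. The last sum is $4BM$-Lipschitz in $t$. Apply Lemma 4b) on a grid in $[-M,M]$ of mesh $1/(4BM)$. Outside an event of probability at most $CM^2e^{-cI}$,

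$$N\ell\ge(1-\delta)^2(2F-3\delta K-1)\ge(2-\alpha/4)F.$$

This implies $(1-\alpha/8)\ell\ge H$ and completes the proof. ∎
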